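# Sinai localization in a strongly coupled continuous attractor with symmetric disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** The droplet of activity in a continuous attractor network is usually pictured as a thermal particle, with a temperature set by neural noise and a potential set by symmetric synaptic disorder. Here, we show that this picture can fail when noise and disorder act together. We study a tuned ring of saturating rate neurons whose structured coupling $J$ tends to infinity at fixed noise and disorder, over times polynomial in $J$. The droplet's hopping rates are then governed by persistence exponents of single-neuron noise, which are nonlinear in the force. As a result, for almost every symmetric disorder matrix, the undriven droplet circles the ring in a definite direction. On a long ring with independent random synapses it is localized. As $J\to\infty$ and then $\Gamma\to\infty$, its displacement at time $t=J^\Gamma$ is of order $\Gamma^2=(\log t/\log J)^2$ and follows the limit law of Sinai's walk.

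---

Continuous attractors store a variable such as head direction or location in the position of a droplet of activity. Noise makes this position wander [1, 2], and heterogeneous connections can slow the wandering [3]. How long a memory lasts depends on how these two effects combine.

Zhong, Lu, Schwab and Murugan [4], building on [5], described the droplet as an overdamped particle. Without disorder, they found numerically that private noise acts as a temperature. With the noise switched off, they showed that symmetric disorder adds a rough potential $V^d$, correlated over one droplet length. It is natural to expect that, with both present, the droplet is a thermal particle in $V^d$. Monasson and Rosay [6] obtained such a description for binary neurons whose dynamics obeys detailed balance by construction. A thermal particle carries no current around a ring, and in a bounded random potential it diffuses normally.

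However, rate neurons with additive noise need not obey detailed balance, even when their connections are symmetric [7]. In molecular motors [8], driven mesoscopic rings [9] and run-and-tumble particles [10], the loss of detailed balance is known to turn disorder into a random *force* and to produce the physics of Sinai's walk [11]. We borrow this idea, most directly from [10]. Those studies start from one particle with prescribed non-equilibrium dynamics. To our knowledge, it has not been asked whether the collective coordinate of an undriven symmetric network behaves in this way.

Here, we answer this question for the architecture of [4], with a saturating activation function and a tuned threshold, in the limit of strong structured coupling. We work with the full network equations and do not assume a rigid droplet. We establish (a) a 'persistence principle' that gives the exact exponents of the hopping rates, and (b) a convexity property which shows that no temperature reproduces them. We then deduce rotation on a finite ring and Sinai localization on a long one. Proofs are in the Appendices.

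### Collective coordinate at strong coupling

We place $N$ neurons on a ring and choose units so that

$$du_n=\Big[-u_n+\sum_k J_{nk}f(u_k)+I_0\Big]dt+\sqrt2\,dB_n, \tag{1}$$

where the $B_n$ are independent Brownian motions. As in [4], $J_{nn}=0$, and for $n\ne k$,

$$J_{nk}=J\big(\mathbf 1_{\mathrm{dist}(n,k)\le p}-\epsilon\big)+J^d_{nk},\qquad J^d_{nk}=J^d_{kn},$$

with $p\ge1$ and $0<\epsilon<1$. We make three assumptions throughout.

1. *Saturation.* The function $f$ is nondecreasing. For some $a_0\ge0$ it equals $0$ below $-a_0$, equals $1$ above $a_0$, and lies strictly between $0$ and $1$ on $(-a_0,a_0)$. The step function is the case $a_0=0$. The logistic function of [4] is not included.
2. *Tuning.* We fix an integer droplet size $K\ge p+2$, take $N\ge3K$, and set $I_0=J(\epsilon K-p)$. No current is needed if $K=p/\epsilon$.
3. *Strong coupling.* We let $J\to\infty$ with everything else fixed, including $J^d$.

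Eqn. (1) has a solution, unique in law, by Girsanov's theorem.

A droplet moves by alternately gaining a neuron at one end and losing one at the other. It passes through the patterns

$$s^{2m}=\mathbf 1_{[m,\,m+K-1]},\qquad s^{2m+1}=\mathbf 1_{[m,\,m+K]}.$$

We call $s^j$ *vertex* $j$, and the segment from $s^j$ to $s^{j+1}$ *edge* $j$. Only one neuron $n_j$ changes along edge $j$, with $n_{2m}=m+K$ and $n_{2m+1}=m$. The tuning makes the $O(J)$ input to this neuron vanish, so the $O(J)$ part of the network's Lyapunov function is constant along the polygon of edges. This polygon is our continuous attractor. Similar tuned polygons appear in [12].

The disorder enters through the input that each neuron receives from its left and from its right,

$$L_n=\sum_{i=1}^K J^d_{n,n-i},\qquad R_n=\sum_{i=1}^K J^d_{n,n+i}.$$

The potential of [4] is $V^d(j)=-\frac12\sum_{n,k}J^d_{nk}s^j_ns^j_k$. The force on edge $j$ is

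$$h_j=V^d(j)-V^d(j+1),\qquad h_{2m}=L_{m+K},\quad h_{2m+1}=-R_m .$$

We start at the midpoint of edge $0$, that is, from $u_n=\sum_kJ_{nk}(s^0_k+s^1_k)/2+I_0$. Let $X(t)\in\mathbb Z$ be the edge whose midpoint was visited last, as made precise in Appendix A. A *hop* is a change of $X$. We write $\bar x(t)$ for the displacement of the center of mass of the firing rates, counting windings.

### Persistence principle

Under the tuning, no energy barrier of order $J$ separates neighboring edges. Hops are nevertheless rare. The next neuron is released only when the filtered rate of $n_j$ is within about $1/J$ of saturation. The noise in $n_j$ must therefore keep it saturated for a time close to $\log J$.

An Ornstein–Uhlenbeck process $d\zeta=-\zeta\,dt+\sqrt2\,dB$ stays above a level $a$ for a long time $t$ with probability $e^{-\mu(a)t+o(t)}$. The persistence exponent $\mu(a)>0$ is the lowest Dirichlet eigenvalue of $-\partial_z^2+z\partial_z$ on $(a,\infty)$ [13]. It increases with $a$. Define

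$$\lambda_j^\pm=\mu(a_0\mp h_j),\qquad \lambda_j=\min(\lambda_j^+,\lambda_j^-).$$

We call a probability *negligible* if it decays faster than every power of $J$.

**Theorem 1.** *Under assumptions 1–3, fix any $\Gamma>0$. Outside an event of negligible probability, the activity is a single droplet up to time $J^\Gamma$, the label $X$ moves by steps $\pm1$, and $\bar x=X/2+O(1)$. Given the whole past up to a non-exceptional arrival on edge $j$, the waiting time to the next hop is $J^{\lambda_j+o(1)}$ in probability, and*

$$P(j\to j\pm1)=J^{\lambda_j-\lambda_j^\pm+o(1)}. \tag{2}$$

The odds of a forward hop are thus $J^{\psi(h_j)+o(1)}$, where

$$\psi(h)=\mu(a_0+h)-\mu(a_0-h).$$

The droplet moves as if at temperature $1/\log J$ in the landscape

$$\Phi(j+1)-\Phi(j)=-\psi(h_j),\qquad \Phi(0)=0. \tag{3}$$

If $\psi$ were linear, $\Phi$ would be a multiple of $V^d$ up to a constant, and the thermal picture would hold. In Appendix C we prove that

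$$\mu'''(a)>0\quad\text{for all }a. \tag{4}$$

Hence $\psi$ is odd, and $\psi''(h)=\mu''(a_0+h)-\mu''(a_0-h)$ is positive for $h>0$. One steep step outweighs several gentle steps of the same total height.

### Rotation without driving

Around the ring, $V^d$ returns to its starting value, while $\Phi$ drops by

$$\mathcal A=\sum_{n=1}^N\big[\psi(L_n)-\psi(R_n)\big].$$

**Theorem 2.** *Under assumptions 1–3, suppose $\mathcal A>0$. The first completed lap runs backward with probability $J^{-\mathcal A+o(1)}$. There is a constant $\Gamma_0$ such that, for each $\Gamma>\Gamma_0$, the net number of forward laps at time $J^\Gamma$ exceeds $J^{\Gamma-\Gamma_0}$ with probability tending to one. The directions are reversed if $\mathcal A<0$. Moreover, $\mathcal A\neq0$ for Lebesgue-almost every symmetric $J^d$.*

Two synapses are enough. Join one neuron to two of the $K$ neurons on its left, each with symmetric weight $\delta>0$. Then $\mathcal A=\psi(2\delta)-2\psi(\delta)>0$. The ring turns as though it received a velocity signal, although its connections have no antisymmetric part.

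For weak disorder, $\mathcal A=\frac13\mu'''(a_0)\sum_n(L_n^3-R_n^3)+O(\|J^d\|^5)$. A reduction that is first order in $J^d$ therefore misses the effect.

### Disordered connections and Sinai localization

On a long ring, local motors of this kind point in random directions, and their contributions to $\Phi$ accumulate. Let the entries $J^d_{nk}$, $n<k$, be independent copies of a random variable $\xi$. For independent copies $\xi_1,\dots,\xi_K$, put $S=\xi_1+\dots+\xi_K$ and

$$\kappa^2=2\,\mathrm{Var}\,\psi(S)-2K\,\mathrm{Var}\,E[\psi(S)\mid\xi_1]. \tag{5}$$

This quantity would vanish for a linear $\psi$.

**Theorem 3.** *Under assumptions 1–3, let $\xi$ be non-constant with a finite fourth moment. Then $0<\kappa<\infty$. Let $J\to\infty$ first, and then $\Gamma\to\infty$ with $N/\Gamma^2\to\infty$. Averaged over noise and disorder, the law of*

$$\kappa^2\,\bar x(J^\Gamma)/\Gamma^2$$

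*converges to the Kesten–Golosov law [14], with density*

$$\frac2\pi\sum_{k\ge0}\frac{(-1)^k}{2k+1}\exp\Big(-\frac{(2k+1)^2\pi^2}{8}|z|\Big). \tag{6}$$

*In the same limit, two runs with the same connections and independent noise are $o(\Gamma^2)$ apart at time $J^\Gamma$, in probability.*

The inner limit need not exist. The meaning is that the $\limsup_{J\to\infty}$ of the Prokhorov distance to the stated limit tends to zero as $\Gamma\to\infty$.

The theorem covers both Gaussian synapses and sparse two-valued ones. In the second case, the barriers of $V^d$ are bounded uniformly in $N$. The barriers that the droplet actually meets over a distance $L$ grow like $\kappa\sqrt L$.

In summary, the droplet of this strongly coupled network moves in a landscape with different large-scale statistics from its Lyapunov function. Symmetric disorder biases the stored variable on a short ring, and on a long ring it confines the error to order $(\log t/\log J)^2$. Our results concern disorder comparable to the noise and times polynomial in $J$. They do not address $t\to\infty$ at fixed $J$, crosstalk as strong as the stored map, or the rapidly driven droplets simulated in [4].

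## Appendix A: Confinement to the attractor

Constants may depend on all parameters except $J$. We take $J$ large, so that $|J_{nk}|\le J$, and set

$$\ell=\log J,\qquad \theta=\frac{4\ell}{\epsilon J},\qquad \theta'=\frac{3\theta}{\epsilon}.$$

Define filtered rates by $\dot x_n=-x_n+f(u_n)$, with $x(0)=(s^0+s^1)/2$. Then

$$u_n=\sum_kJ_{nk}x_k+I_0+Z_n,\qquad dZ_n=-Z_n\,dt+\sqrt2\,dB_n,\quad Z_n(0)=0 .$$

The $Z_n$ are independent Ornstein–Uhlenbeck processes. Let $\tau_*$ be the first time that some $|Z_n|$ reaches $\ell$. Everything in this Appendix holds pathwise before $\tau_*$.

### Inputs near the polygon

Suppose neuron $n$ has $c_n$ active neighbors within distance $p$. Its input at a vertex, omitting $J^d$ and $Z$, is $J$ times the following.

| | $n$ active | $n$ silent |
|---|---|---|
| even vertex | $c_n-p+\epsilon$ | $c_n-p$ |
| odd vertex | $c_n-p$ | $c_n-p-\epsilon$ |

Active neurons have $c_n\ge p$ and silent ones have $c_n\le p$. Equality holds only for the neurons on either side of a droplet boundary. So at vertex $j$ the input vanishes for $n_{j-1}$ and $n_j$. For every other neuron it has the correct sign and size at least $\epsilon J$.

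We orient the variables of neuron $n_j$ in the direction of travel:

$$y_j=|x_{n_j}-s^j_{n_j}|,\qquad v_j=(-1)^ju_{n_j},\qquad \zeta_j=(-1)^jZ_{n_j}.$$

Then $\dot y_j=-y_j+f_j(v_j)$, where $f_j(v)$ is $f(v)$ for even $j$ and $1-f(-v)$ for odd $j$. Both functions satisfy assumption 1. With $\rho_j=\sum_{n\ne n_j}|x_n-s^j_n|$, we have

$$|v_j-h_j-\zeta_j|\le J\rho_j. \tag{A1}$$

Near vertex $k$, put $d=1-y_{k-1}$, $d'=y_k$ and $\rho=\sum_{n\neq n_{k-1},n_k}|x_n-s^k_n|$. The two marginal neurons are more than $p$ apart, so their coupling is $-\tilde J$ with $\tilde J=\epsilon J+O(1)$. Therefore

$$|v_k-h_k-\zeta_k+\tilde Jd|\le J\rho,\qquad |v_{k-1}-h_{k-1}-\zeta_{k-1}-\tilde Jd'|\le J\rho. \tag{A2}$$

### Edge phases and vertex phases

An *edge phase* on edge $j$ begins with $y_j=1/2$ and $\rho_j\le2\theta$. It ends when $\min(y_j,1-y_j)=\theta'$.

Each neuron $n\ne n_j$ is marginal at no more than one end of the edge. Interpolating between the ends, as long as $\rho_j\le 2\theta$,

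$$(2s^j_n-1)u_n\ge\epsilon J\theta'-2J\theta-\ell-O(1)>a_0 .$$

By continuity, these neurons stay saturated throughout the phase, and $\dot\rho_j=-\rho_j$.

Both $y_j$ and $1-y_j$ decay no faster than $e^{-t}$. The phase therefore lasts at least $\log(1/2\theta')\ge\ell/2$, and at its end $\rho_j\le4\theta\theta'=o(1/J)$.

A *vertex phase* then begins at the vertex that has been approached. It ends when $\max(d,d')=1/2$. We claim that throughout this phase

$$\min(d,d')\le\theta,\qquad J\rho=o(1). \tag{A3}$$

While $\min(d,d')\le2\theta$ and $J\rho\le1$, every non-marginal neuron has input of the correct sign and size at least $\epsilon J/2-O(\ell)$. Hence $\rho$ decays. If both $d$ and $d'$ are at least $\theta$, then (A2) gives $v_k<-a_0$ and $v_{k-1}>a_0$, so both decrease. Continuity now gives (A3).

When the vertex phase ends, (A3) shows that an edge phase begins on one of the two adjacent edges. The two kinds of phase thus alternate until $\tau_*$. We define $X(t)$ as the edge of the latest edge phase. The firing rates always agree with $s^{X}$ except at no more than two boundary neurons, so $\bar x=X/2+O(1)$.

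## Appendix B: Derivation of the persistence principle

### Estimates for the noise

Let $\zeta$ be an Ornstein–Uhlenbeck process with $|\zeta(0)|\le\ell$, and let $t_0\ge\log\ell$. For each $a$ and each $\eta>0$, there are constants $C,c>0$ such that

$$P\big(\zeta<a\text{ for total time at most }1\text{ in }[t_0,t_0+t]\big)\le Ce^{-(\mu(a)-\eta)t}, \tag{B1}$$

$$P\big(\zeta>a\text{ throughout }[t_0,t_0+t]\big)\ge c\,e^{-(\mu(a)+\eta)t}. \tag{B2}$$

Indeed, $\zeta(t_0)$ is Gaussian with mean in $[-1,1]$ and variance in $[1/2,1]$. Its density relative to the standard Gaussian measure is bounded in $L^2$, and bounded below on compact sets.

For (B1), let $\mu^{(q)}$ be the lowest eigenvalue of $-\partial_z^2+z\partial_z+q\mathbf 1_{z<a}$ on the line. Markov's inequality and the Feynman–Kac formula bound the probability by $Ce^{q}e^{-\mu^{(q)}t}$. As $q\to\infty$, the normalized ground states stay bounded in Gaussian $H^1$, which embeds compactly in $L^2$. Their limit points vanish on $z<a$, so $\mu^{(q)}\uparrow\mu(a)$.

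For (B2), take a bounded interval $(a,a')$ whose Dirichlet ground state $\varphi$ has eigenvalue at most $\mu(a)+\eta$. Starting from $z$, the process stays in this interval with probability at least $e^{-(\mu(a)+\eta)t}\varphi(z)/\max\varphi$. This also proves (B2) with $t_0=0$ when $\zeta(0)$ lies in a fixed compact subset of $(a,\infty)$.

### One hop

Call the start of an edge phase *regular* if $|Z_n|\le\ell/2$ for all $n$. Start the clock at a regular arrival on edge $j$, and let $\tau$ be the time of the next hop. All estimates below are uniform in the past.

Put $\bar\lambda=\mu(a_0)+1\ge\lambda_j+1$. A Gaussian tail bound on each unit time interval gives

$$P\Big(\max_n\sup_{t\le J^{\bar\lambda}}|Z_n(t)-e^{-t}Z_n(0)|>\ell/4\Big)\le CJ^{\bar\lambda}e^{-c\ell^2}. \tag{B3}$$

This is negligible. Outside this event, $\tau_*>J^{\bar\lambda}$. Since $\tau\ge\ell/2$, a hop before time $J^{\bar\lambda}$ is then again regular.

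Fix a small $\eta>0$. During an edge phase, we say that the state is in the *bulk* if $\min(y_j,1-y_j)\ge J^{\eta-1}$, and *near an end* otherwise. We write $\tilde o$ for an exponent that can be made arbitrarily small by taking $\eta$ small and then $J$ large. We use the continuity of $\mu$ from Appendix C.

In Steps 1–3, all times precede $\tau\wedge\tau_*$, and reaching $\tau_*$ counts as a success in every lower bound. Backward statements follow by reflection.

*Step 1. For $t_1\ge1$, the probability of coming near the forward end by time $t_1$ is at most $t_1J^{-\lambda_j^++\tilde o}$.*

Suppose this happens at time $t$. The current edge phase has then lasted at least $(1-\eta)\ell-\log2$. On the window $[t-(1-2\eta)\ell,t]$ we therefore have $J\rho_j\le4\theta J^{1-\eta}\le\eta$.

Let $\omega$ be the time spent in this window with $\zeta_j<a_0-h_j-2\eta$. At such times (A1) gives $1-f_j(v_j)\ge c_\eta>0$. Integrating the equation for $1-y_j$,

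$$J^{\eta-1}\ge1-y_j(t)\ge c_\eta J^{2\eta-1}\omega .$$

Thus $\omega\le1$. The window contains an interval of length $(1-2\eta)\ell-1$ whose left endpoint is an integer in $[\log\ell,t_1]$. Summing (B1) over these integers proves the claim.

*Step 2. From any stopping time in the bulk, the next hop is forward and occurs within time $2\ell$ with probability at least $J^{-\lambda_j^+-\tilde o}$.*

Wait a time $\eta\ell/2$, until $t'$. The edge phase cannot end during the wait, and afterwards $J\rho_j\le\eta$. Require

$$\zeta_j>a_0-h_j+2\eta\quad\text{on }[t',t'+\ell+1],$$

$$\zeta_{j+1}>a_0-h_{j+1}+3\quad\text{on }[t'+\ell,t'+\ell+1].$$

These events involve different neurons, so (B2) gives the stated probability.

On these events $v_j>a_0$ until the hop. This follows from (A1) in the edge phase, and from (A2) and (A3) in the ensuing phase at vertex $j+1$. Hence $d=1-y_j$ decays as $e^{-t}$, and it is at most $1/J$ from time $t'+\ell$ on. If the forward hop has not yet occurred, (A2) now gives $v_{j+1}>a_0$. Then $y_{j+1}$ reaches $1/2$ within time $\log2$.

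*Step 3. From any stopping time, the state hops or reaches the bulk within time $\ell$ with probability at least $J^{-\tilde o}$.*

Let $\beta=a_0+\max_l|h_l|+3$. Suppose first that the state is near an end, say the forward one. Then $J\rho_j\le1$. Wait a time $\log\ell$, and then require $\zeta_j>\beta$ for a time $\eta\ell$. By (B2), this has probability at least $J^{-\tilde o}$. Unless the state has returned to the bulk in the meantime, it drives $1-y_j$ down to $\theta'$, and a vertex phase begins.

Suppose next that the state is in a phase at vertex $k$. After a wait of $\log\ell$, both $\zeta_{k-1}$ and $-\zeta_k$ lie in $[\beta+1,\beta+2]$ with probability bounded below. If the phase is still running, then by (A3) and reflection we may assume $d\le\theta$.

Now require $\zeta_{k-1}>\beta$ for a time $2\log\ell+1$, and $\zeta_k>\beta$ during the last unit of that time. This has probability at least $\ell^{-C}$. It brings $d$ down to at most $\theta/\ell^2\le1/J$, and then ends the phase as in Step 2. The end of a vertex phase is either a hop or a return to $y_j=1/2$.

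*Step 4. Conclusion.*

Fix $0<\delta<\min(\lambda_j,1)$, and choose $\eta$ so that every $\tilde o$ above is less than $\delta/4$.

By Steps 2 and 3, each period of length $3\ell$ reaches $\tau\wedge\tau_*$ with conditional probability at least $J^{-\lambda_j-\delta/2}$. Together with (B3), this shows that a regular hop occurs by time $J^{\lambda_j+\delta}$, except with negligible probability.

A forward hop requires a visit near the forward end. Step 1 with $t_1=J^{\lambda_j+\delta}$ therefore gives

$$P(j\to j+1)\le J^{\lambda_j-\lambda_j^++2\delta}.$$

Now take $t_1=J^{\lambda_j-\delta}$. By Step 1 at both ends, the state stays in the bulk until $t_1$ with probability $1-o(1)$. This gives the lower bound on the waiting time.

Finally, apply Step 2 at the times $0,2\ell,4\ell,\ldots$ up to $t_1$. The resulting events are disjoint, since they place $\tau\wedge\tau_*$ in different periods. Summing them and subtracting (B3),

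$$P(j\to j+1)\ge J^{\lambda_j-\lambda_j^+-2\delta}.$$

This proves (2). The initial state is regular, and there are at most $J^\Gamma$ hops by time $J^\Gamma$. The exceptional events therefore have negligible total probability, which completes the proof of Theorem 1. ∎

## Appendix C: Third derivative of the persistence exponent

Inequality (4) is a half-line relative of the GHS-type inequalities for ground state energies in [15]. We prove it directly.

Conjugating by the Gaussian weight and shifting the boundary to the origin, $\mu(a)$ becomes the Dirichlet ground state energy of

$$-\partial_z^2+\tfrac14(z+a)^2-\tfrac12,\qquad z>0 .$$

It is a simple eigenvalue of an analytic family, so it is real-analytic in $a$. The ground state is the parabolic cylinder function $\phi(z)=D_{\mu}(z+a)$.

In this Appendix, primes denote $z$-derivatives. Put $w=-\phi'/\phi$, $w_k=\partial_a^kw$ and $\mu_k=d^k\mu/da^k$.

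Near $z=0$, the function $w+1/z$ is analytic in $(z,a)$. It vanishes at $z=0$, because $\phi''(0)=0$. As $z\to\infty$, the expansion $D_\nu(z)=z^\nu e^{-z^2/4}(1+O(z^{-2}))$ gives $w=(z+a)/2+O(1/z)$. The expansion is uniform in complex neighborhoods, so this formula may be differentiated in $z$ and $a$.

Differentiating the Riccati equation $w'=w^2-\frac14(z+a)^2+\frac12+\mu$ gives

$$\begin{aligned}
(\phi^2w')'&=-\phi^2\,(z+a)/2,\\
(\phi^2w_1)'&=\phi^2\,[\mu_1-(z+a)/2],\\
(\phi^2w_2)'&=\phi^2\,[2w_1^2+\mu_2-\tfrac12],\\
(\phi^2w_3)'&=\phi^2\,[6w_1w_2+\mu_3].
\end{aligned}$$

The four differentiated quantities vanish at infinity. At the origin, $\phi^2w'$ is positive and the other three vanish.

*First, $w'>0$ and $w_1>0$ for $z>0$.* The first two right-hand sides change sign at most once, from positive to negative, and are eventually negative. The boundary values then force positivity.

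*Second, $w''\le0$.* The function $w''$ tends to $-\infty$ at the origin and to $0$ at infinity. It satisfies

$$w''''=2ww'''+6w'w''.$$

At a positive maximum of $w''$ this would give $w''''>0$, which is impossible.

*Third, $w_1'\ge0$.* We have $w_1'(0)\ge0$ and $w_1'(\infty)=0$, while

$$w_1'''=2ww_1''+4w'w_1'+2w''w_1 .$$

At a negative minimum of $w_1'$ this would give $w_1'''<0$, which is impossible.

Thus $w_1$ rises from $0$ to $1/2$. The bracket in the third equation is nondecreasing and non-constant, and its integral against $\phi^2$ is zero. Hence $w_2\le0$, and $w_2$ is not identically zero. Integrating the fourth equation,

$$\mu_3=-6\,\frac{\int\phi^2w_1w_2\,dz}{\int\phi^2\,dz}>0 .$$

This proves (4). The third equation also gives $\mu_2\le1/2$. Since $\mu>0$, it follows that $|\psi(h)|\le C(1+h^2)$. ∎

## Appendix D: Motion in the effective landscape

### Comparison with Markov chains

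If an exceptional event of Appendix B occurs, we end that step with a forward hop, no earlier than one time unit after it began. We then continue $X$ artificially, with unit waiting times and forward odds $J^{\psi(h_j)}$. Up to time $J^\Gamma$, this changes $X$ only with negligible probability. Now (2) holds at every hop, and all waiting times lie in $[1,J^{\bar\lambda}]$.

The hop probabilities may depend on the past, but they lie between deterministic bounds of the form (2). Starting at any hop, we use common uniform random variables to couple the successive values of $X$ to the two Markov chains with these extreme probabilities. The three walks have the same parity, so they cannot cross, and $X$ stays between the two chains.

On a fixed finite interval, each chain has resistance $r_l=J^{\Phi(l)+o(1)}$ between $l-1$ and $l$. For $i<j<k$, the usual birth–death formulas give

$$P_j(\text{hit }k\text{ before }i)=\frac{\sum_{l=i+1}^jr_l}{\sum_{l=i+1}^kr_l}, \tag{D1}$$

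and, with reflection at $i$,

$$E_j(\text{number of hops to reach }j+1)=1+2\sum_{l=i+1}^j\frac{r_{j+1}}{r_l}. \tag{D2}$$

Fix a finite interval $\Lambda$ of edges and a point $b\in\Lambda$. Let $c_\Lambda=\bar\lambda+1+2\max_{j\in\Lambda}|\psi(h_j)|$. The *inner barrier* of $\Lambda$ is the largest value of $\Phi(l')-\Phi(l)$ with $l\in\Lambda$ and $l'$ between $l$ and $b$. For $H>0$, two estimates follow as $J\to\infty$.

**Climbing.** *If $k\in\Lambda$ and $\Phi(k)-\Phi(b)>H+c_\Lambda$, the probability of reaching $k$ within time $2J^H$ of an arrival at $b$ tends to zero.*

There are at most $2J^H+1$ excursions from $b$ in this time. By (D1), each reaches $k>b$ with probability at most $r_{b+1}/r_k$. The case $k<b$ is symmetric.

**Descending.** *If the inner barrier is less than $H-c_\Lambda$, the probability of spending a given period of length $J^H$ in $\Lambda$ without an arrival at $b$ tends to zero.*

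Such a period contains at least $J^{H-\bar\lambda}-2$ hops. Compare $X$ with the chain less inclined toward $b$, reflected at the end of $\Lambda$. Then apply (D2) and Markov's inequality.

### Proof of Theorem 2

A lap started at $j$ ends when $X$ reaches $j\pm2N$. Since $\Phi(l+2N)=\Phi(l)-\mathcal A$, formula (D1) shows that each lap runs backward with conditional probability $J^{-\mathcal A+o(1)}$.

Any $4N$ consecutive forward hops complete the current lap, and they have conditional probability at least $J^{-C}$. So for some $\Gamma_0$, each lap takes at most $J^{\Gamma_0-1}$, except with negligible probability.

At least $J^{\Gamma-\Gamma_0+1}-1$ laps are therefore completed by time $J^\Gamma$. Their signed count dominates a random walk with forward probability $9/10$. The strong law of large numbers gives the claimed bound.

Finally, $\mathcal A$ is real-analytic in $J^d$, and it is nonzero in the two-synapse example. Its zero set therefore has measure zero. ∎

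## Appendix E: Derivation of the Sinai law

### Variance of the landscape

By (3),

$$\Phi(2m+2)-\Phi(2m)=\psi(R_m)-\psi(L_{m+K}).$$

Since $N/\Gamma^2\to\infty$, we may compute on the infinite line. The increments are then stationary, centered and $K$-dependent. They are square integrable by Appendix C.

The $R_n$ are independent copies of $S$, and so are the $L_n$. The sums $R_n$ and $L_{n+i}$ share exactly one synapse if $1\le i\le K$, and are independent otherwise. Summing covariances shows that the variance of $\Phi$ per neuron is (5).

With $g(\xi_1)=E[\psi(S)\mid\xi_1]$, we can rewrite (5) as

$$\kappa^2=2\,\mathrm{Var}\Big[\psi(S)-\sum_{i=1}^Kg(\xi_i)\Big].$$

Suppose $\kappa=0$. Since $\psi$ and $g$ are continuous, the bracket is constant when all the $\xi_i$ range over the support of $\xi$. Take $\alpha\ne\alpha'$ in that support. Then $\psi(k\alpha+(K-k)\alpha')$ is affine in $k=0,\dots,K$.

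Because $K\ge3$, a line meets the graph of $\psi$ in four points. By Rolle's theorem, $\psi''$ has two distinct zeros. But by (4) it vanishes only at the origin. Hence $\kappa>0$.

The invariance principle for stationary, finitely dependent, square-integrable sequences [16] now gives

$$\Gamma^{-1}\Phi\big(\lfloor2z\Gamma^2/\kappa^2\rfloor\big)\Rightarrow W(z),$$

where $W$ is a standard two-sided Brownian motion. Odd arguments cause no difficulty, since square integrability makes the largest increment over $O(\Gamma^2)$ edges $o(\Gamma)$ in probability.

Along any sequence $\Gamma\to\infty$, Skorokhod's representation lets us assume that the convergence is almost sure and locally uniform. We fix such a realization, and measure position by $z=\kappa^2X/(2\Gamma^2)$.

### Localization at the valley bottom

We follow the valley method of [11, 18]. A *1-maximum* of $W$ is a point from which $W$ falls by $1$ on each side before exceeding its value there. Let $m_-<0<m_+$ be consecutive 1-maxima, and put $\Lambda=[m_-,m_+]$. Almost surely, the following hold [17, 18].

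- $W$ has a unique minimizer $b$ in $\Lambda$, and $W(m_\pm)>W(b)+1$.
- On each side of $b$, the maximum of $W$ in $\Lambda$ is attained only at the endpoint.
- The inner barrier of $W$ on $\Lambda$ is less than $1$.

The point $b$ has density (6) [14].

Shift $W$ so that $W(b)=0$. Let $\Lambda_H$ be the component of $\{W<H\}$ containing $b$, and write $t_H=J^{\Gamma H}$. On bounded $z$-intervals, the constant $c_\Lambda$ of Appendix D is $o(\Gamma)$. The climbing and descending estimates therefore apply, for all large $\Gamma$, whenever the corresponding inequalities for $W$ are strict. We use them finitely many times. Each statement below holds with probability tending to one as $J\to\infty$.

By (D1) and the second property, the droplet reaches $b$ before leaving $\Lambda$. By descending, it does so by time $t_H$ for some $H<1$. By climbing, it then stays in $\Lambda_H$ until time $t_1=J^\Gamma$, for any fixed $H>1$.

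Given $\delta>0$, choose $H_0\in(0,1)$ with $\Lambda_{H_0}\subset(b-\delta,b+\delta)$. Let

$$\gamma=\min_{\Lambda\setminus\Lambda_{H_0/2}}W\in(0,H_0/2].$$

For $H_0\le H\le\min W(m_\pm)$, the inner barrier of $\Lambda_H$ is at most $H-\gamma$. Indeed, a path toward $b$ from outside $\Lambda_{H_0/2}$ starts at height at least $\gamma$. A path from inside rises by at most $H_0/2\le H-\gamma$.

Let $\mathcal C(H)$ be the statement that the droplet stays in $\Lambda_H$ throughout $[t_1-t_{H-\gamma/3},\,t_1]$. We have shown that $\mathcal C(H)$ holds for some $H$ slightly above $1$.

Suppose $\mathcal C(H)$ holds with $H\ge H_0$, and put $s=t_{H-2\gamma/3}$. By descending, the droplet arrives at $b$ during $[t_1-2s,\,t_1-s]$. By climbing from the first such arrival, it stays in $\Lambda_{H-\gamma/3}$ for a further time $2s$. This is $\mathcal C(H-\gamma/3)$.

After finitely many steps, $H<H_0$. So for all large $\Gamma$,

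$$\lim_{J\to\infty}P\Big(\big|\kappa^2\bar x(J^\Gamma)/\Gamma^2-b\big|>2\delta\ \Big|\ J^d\Big)=0 .$$

Averaging over the disorder by bounded convergence gives the limit law. The point $b$ does not depend on the noise, so two independent runs end near the same point. This proves Theorem 3. ∎
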